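\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Exp}{\textnormal{Exp}}
\newcommand{\grad}{\textnormal{grad}}
\newcommand{\MCal}{\mathcal{M}}

\title{\bf A Short Proof of Geometry-Agnostic Last-Iterate\\
Convergence in Riemannian Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian gradient descent (RGD) is a basic method for finding equilibria of games on manifolds. Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis proved that, in geodesically strongly monotone games, its last iterate converges at a rate independent of curvature, with either exact or stochastic gradients. We derive their theorem from one deterministic inequality, which holds for a step in an \textit{arbitrary} direction and is proved by expanding one square. The same inequality gives the existence of the equilibrium and the guarantee for adaptive RGD. The shorter argument is also sharper: it covers the original minibatch schedule together with a smaller one, which reduces the noise term in the sample complexity from $\kappa^6\sigma^2/\epsilon^2$ to $\kappa^4\sigma^2/\epsilon^2$, where $\kappa$ is the condition number.
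\end{abstract}

\section{Introduction}
Many learning problems ask for a Nash equilibrium of a game whose actions are covariance matrices, subspaces or rotations. Such a game is usually nonconvex in coordinates, but it may become monotone once the action sets are viewed as Riemannian manifolds. Robust averaging of positive definite matrices is a standard example~\citep{Jordan22,Zhang23}.

Curvature is the main obstacle to analyzing gradient methods in this setting. The usual Euclidean proofs follow the distance to the equilibrium through the law of cosines, and the Riemannian substitutes for that law bring curvature bounds into both the stepsize and the rate. \citet{CaiV1,Cai} avoided this by following the norm of the game's gradient field $F$. For a $\mu$-strongly monotone and $\ell$-smooth game with $\kappa=\ell/\mu$, started within distance $B$ of the equilibrium, their main theorem~\citep[Theorem~4.5]{Cai} says that Riemannian gradient descent (RGD) reaches $\EE\|F(x^T)\|\leq\epsilon$ after
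\begin{equation*}
O\left(\kappa^2\log\left(\frac{\ell B}{\epsilon}\right)+\frac{\kappa^6\sigma^2}{\epsilon^2}\right)
\end{equation*}
gradient evaluations of variance $\sigma^2$. The guarantee is \textit{geometry-agnostic}: curvature appears in neither the algorithm nor the bound.

Most of the work in their proof goes into the noise, which is correlated with the field at the next iterate. They derive separate estimates in expectation from monotonicity and from smoothness, split each into mean and variance, and combine them. They then control the correlation by a Young inequality with stepsize-dependent weights, and solve for the new residual, which by that point appears on both sides. Our observation is that the noise only has to be paired with the \textit{change} in $F$ over one step. Smoothness already bounds this change, and the noisy case then costs one line more than the exact case.

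\paragraph{Related works} The closest work is the first version of the same paper~\citep{CaiV1}. The proof of its Lemma~5 treats exact gradients in a few lines. For exact gradients our computation is a rearrangement of theirs, and we claim no novelty there. That version also singles out the correlation above as the difficulty of the stochastic case. It notes that its use of Young's inequality costs an extra factor $\kappa^2$ (in our notation), and that the natural alternative, comparison with a noise-free step, brings back the curvature. \citet{Martinez24} use the deterministic lemma as a black box, while \citet{Jordan22}, \citet{Hu24} and \citet{Roux25} analyze other algorithms under curvature bounds. We know of no proof of the full theorem other than that of Cai et al.

Several of our ingredients are borrowed. The potential $\|F\|^2$, the idea of computing in a single tangent space, and the induction along a geometric minibatch schedule are taken from Cai et al. For such schedules in Euclidean games, see~\citet{Lei18}. In minimization, it is common to prove a descent inequality for an arbitrary gradient error and to take expectations afterwards~\citep{Friedlander12,Li21}. Zeros of strongly monotone vector fields were studied by~\citet{DaCruz02}; the survey of~\citet{Bullo21} covers this and the classical Euclidean analysis of the stepsize $\mu/\ell^2$. Finding a zero by minimizing the residual is the familiar argument for the fixed point theorem of~\citet{Edelstein62} on a compact space.

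\paragraph{Contributions} We prove the theorem of Cai et al.\ with its original hypotheses, stepsize and minibatch sizes. The only result we quote is the Hopf--Rinow theorem.
\begin{enumerate}
\item We replace the stochastic descent lemma by an inequality that involves no probability and has a three-line proof (Lemma~\ref{Lemma:descent}). Applying it once, at a minimizer of $\|F\|$, also produces the equilibrium.
\item The inequality shows that the minibatches can be made smaller by a factor of $2\kappa^2$, which turns $\kappa^6$ into $\kappa^4$ (Theorem~\ref{Thm:SRGD}). It also gives the guarantee for adaptive RGD, with an additive cost for adaptation (Theorem~\ref{Thm:FARGD}).
\end{enumerate}

\paragraph{Organization} Section~\ref{sec:prelims} fixes the geometric notation, and Section~\ref{sec:games} describes the games. Section~\ref{sec:results} contains the descent inequality and the convergence theorems, and Section~\ref{sec:conclu} closes with a question. One routine lemma is proved in Appendix~\ref{sec:app}.

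\section{Preliminaries}\label{sec:prelims}
All manifolds are finite-dimensional, connected, complete Riemannian manifolds without boundary. We write $d_\MCal$ for the distance on $\MCal$, and we omit the base point from the inner product and norm of a tangent space $T_x\MCal$. By the Hopf--Rinow theorem~\citep[Chapter~7]{doCarmo92}, the following hold:
\begin{itemize}
\item The geodesic $\gamma(s)=\Exp_x(sv)$ is defined for every $x\in\MCal$, $v\in T_x\MCal$ and $s\in\mathbb{R}$.
\item For every $x,y\in\MCal$, there is a $v\in T_x\MCal$ with $y=\Exp_x(v)$ and $\|v\|=d_\MCal(x,y)$.
\item Closed bounded subsets of $\MCal$ are compact.
\end{itemize}
Whenever a point is given as $y=\Exp_x(v)$, the symbol $\Gamma_y^x:T_y\MCal\to T_x\MCal$ denotes parallel transport backwards along this particular geodesic $\gamma$, which need not be minimizing. It is a linear isometry and sends $\dot\gamma(1)$ to $v$. We also write $\log_+a=\log\max\{a,1\}$.

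\section{Strongly Monotone Riemannian Games}\label{sec:games}
Each player $i\in\{1,\ldots,N\}$ picks an action $x_i$ in a manifold $\MCal_i$ and pays a loss $L_i(x)$, which is a differentiable function on the Riemannian product $\MCal=\prod_i\MCal_i$. A profile $x^\star$ is a \textit{Nash equilibrium} if $x_i^\star$ minimizes $L_i(\cdot,x_{-i}^\star)$ for every $i$. The gradient field of the game is
\begin{equation*}
F(x)=(\grad_{x_1}L_1(x),\ldots,\grad_{x_N}L_N(x))\in T_x\MCal.
\end{equation*}
We work with the class of games defined in~\citet[Section~3]{Cai}.
\begin{definition}
Let $0<\mu\leq\ell$. The game is geodesically $\mu$-strongly monotone and $\ell$-smooth if, for all $x\in\MCal$ and $v\in T_x\MCal$, the point $y=\Exp_x(v)$ and the increment $\Delta=\Gamma_y^xF(y)-F(x)$ satisfy
\begin{equation}\label{eq:game}
\langle\Delta,v\rangle\geq\mu\|v\|^2,\qquad\|\Delta\|\leq\ell\|v\|.
\end{equation}
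Its condition number is $\kappa=\ell/\mu\geq1$.
\end{definition}
Two standard facts make $\|F\|$ a suitable measure of progress. Their proofs are in Appendix~\ref{sec:app}.
\begin{lemma}\label{Lemma:basic}
In such a game, the Nash equilibria are exactly the zeros of $F$. Moreover, for all $x,y\in\MCal$,
\begin{equation}\label{eq:growth}
\mu\,d_\MCal(x,y)-\|F(x)\|\ \leq\ \|F(y)\|\ \leq\ \|F(x)\|+\ell\,d_\MCal(x,y).
\end{equation}
\end{lemma}

\section{Geometry-Agnostic Convergence Analysis}\label{sec:results}
We first prove the main theorem, in which the algorithm knows $\mu$ and $\ell$. We then treat the variant that estimates them.

\subsection{Riemannian Gradient Descent with Exact and Noisy Gradients}
\begin{assumption}\label{Assumption:main}
The game and the oracle in Algorithm~\ref{alg:SRGD} satisfy the following:
\begin{enumerate}
\item The game is geodesically $\mu$-strongly monotone and $\ell$-smooth, and $\MCal$ is as in Section~\ref{sec:prelims}.
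\item In the deterministic setting, $m_t=1$ and $g^t=F(x^t)$.
\item In the stochastic setting, the samples drawn at $x^t$ are conditionally independent and unbiased, with variance at most $\sigma^2$, where $\sigma>0$. Their average therefore satisfies
\begin{equation*}
\EE[g^t\mid x^t]=F(x^t),\qquad\EE[\|g^t-F(x^t)\|^2\mid x^t]\leq\sigma^2/m_t.
\end{equation*}
\end{enumerate}
\end{assumption}

\begin{algorithm}[!t]
\caption{Minibatch RGD~\citep{Cai}}\label{alg:SRGD}
\begin{algorithmic}
\STATE \textbf{Input:} a profile $x^0$, batch sizes $m_t$ and a horizon $T$.
\FOR{$t=0,\ldots,T-1$}
\STATE Let $g^t\in T_{x^t}\MCal$ be the average of $m_t$ samples of $F(x^t)$.
\STATE $x^{t+1}\gets\Exp_{x^t}(-\frac{\mu}{\ell^2}g^t)$.
\ENDFOR
\STATE \textbf{Return:} $x^T$.
\end{algorithmic}
\end{algorithm}

The whole analysis rests on the next inequality, in which nothing is assumed about $g$.

\begin{lemma}\label{Lemma:descent}
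Under Assumption~\ref{Assumption:main}, let $x\in\MCal$, $g\in T_x\MCal$ and $y=\Exp_x(-\frac{\mu}{\ell^2}g)$. Then
\begin{equation}\label{eq:descent}
\|F(y)\|^2\leq\|F(x)\|^2-\tfrac{1}{2\kappa^2}\|g\|^2+2\|g-F(x)\|^2.
\end{equation}
\end{lemma}
\begin{proof}
For $v=-\frac{\mu}{\ell^2}g$, Eq.~\eqref{eq:game} reads $\langle g,\Delta\rangle\leq-\|g\|^2/\kappa^2$ and $\|\Delta\|^2\leq\|g\|^2/\kappa^2$. Parallel transport is an isometry, so $\|F(y)\|=\|F(x)+\Delta\|$. Expanding the square and using $2\langle a,b\rangle\leq2\|a\|^2+\frac12\|b\|^2$, we get
\begin{align*}
\|F(y)\|^2-\|F(x)\|^2
&=2\langle g,\Delta\rangle+\|\Delta\|^2+2\langle F(x)-g,\Delta\rangle\\
&\leq2\langle g,\Delta\rangle+\tfrac32\|\Delta\|^2+2\|g-F(x)\|^2\\
&\leq-\tfrac{1}{2\kappa^2}\|g\|^2+2\|g-F(x)\|^2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{Lemma:existence}
Under Assumption~\ref{Assumption:main}, the game has a unique Nash equilibrium $x^\star$, and
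\begin{equation}\label{eq:distance}
\mu\,d_\MCal(x,x^\star)\leq\|F(x)\|\leq\ell\,d_\MCal(x,x^\star)\quad\textnormal{for all }x\in\MCal.
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:growth}, the function $\|F\|$ is continuous and has bounded, hence compact, sublevel sets. It therefore has a minimizer $x^\star$. If $F(x^\star)\neq0$, Lemma~\ref{Lemma:descent} with $x=x^\star$ and $g=F(x^\star)$ would give a smaller value. Thus $F(x^\star)=0$, and $x^\star$ is an equilibrium by Lemma~\ref{Lemma:basic}. Eq.~\eqref{eq:growth} for the pair $(x^\star,x)$ is now Eq.~\eqref{eq:distance}, which also rules out a second zero of $F$.
\end{proof}

\begin{theorem}\label{Thm:SRGD}
Under Assumption~\ref{Assumption:main}, Algorithm~\ref{alg:SRGD} has the following guarantees for every $\epsilon>0$.
\begin{itemize}
\item In the deterministic setting, $\|F(x^T)\|\leq\epsilon$ after
\begin{equation*}
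T=\left\lceil4\kappa^2\log_+\left(\frac{\ell\,d_\MCal(x^0,x^\star)}{\epsilon}\right)\right\rceil
\end{equation*}
gradient evaluations.
\item In the stochastic setting, let $B>0$ satisfy $d_\MCal(x^0,x^\star)\leq B$. Fix any $c\geq8\kappa^2$, and set
\begin{equation*}
m_t=\left\lceil\frac{c\,\sigma^2}{\ell^2B^2}\,e^{\frac{t}{4\kappa^2}}\right\rceil,\qquad
T=\left\lceil8\kappa^2\log_+\left(\frac{\ell B}{\epsilon}\right)\right\rceil.
\end{equation*}
Then $\EE\|F(x^T)\|\leq\epsilon$, and the number of samples is at most $T+5c\kappa^2\sigma^2/\epsilon^2$.
\end{itemize}
In particular, $c=16\kappa^4$ is the schedule of~\citet[Theorem~4.5]{Cai} and gives their bound in the form $T+80\kappa^6\sigma^2/\epsilon^2$. The choice $c=8\kappa^2$ gives $T+40\kappa^4\sigma^2/\epsilon^2$.
\end{theorem}
\begin{proof}
Write $a_t=\EE\|F(x^t)\|^2$, and put $\sigma=0$ in the deterministic setting. Eq.~\eqref{eq:distance} gives $a_0\leq\ell^2d_\MCal(x^0,x^\star)^2$. Jensen's inequality gives $\EE\|g^t\|^2\geq a_t$, so taking expectations in Eq.~\eqref{eq:descent} yields
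\begin{equation}\label{eq:recursion}
a_{t+1}\leq\left(1-\tfrac{1}{2\kappa^2}\right)a_t+\tfrac{2\sigma^2}{m_t}.
\end{equation}
If $\sigma=0$, then $a_T\leq e^{-T/(2\kappa^2)}a_0\leq\epsilon^2$, which is the first claim.

For the second claim, let $b_t=\ell^2B^2e^{-t/(4\kappa^2)}$. Then $m_t=\lceil c\sigma^2/b_t\rceil$, and $T$ is the first index with $b_T\leq\epsilon^2$. We have $a_0\leq b_0$. If $a_t\leq b_t$, then Eq.~\eqref{eq:recursion} and $c\geq8\kappa^2$ give
\begin{equation*}
a_{t+1}\leq\left(1-\tfrac{1}{2\kappa^2}+\tfrac2c\right)b_t\leq\left(1-\tfrac{1}{4\kappa^2}\right)b_t\leq b_{t+1}.
\end{equation*}
Hence $\EE\|F(x^T)\|\leq\sqrt{a_T}\leq\epsilon$. No samples are drawn if $T=0$. Otherwise $b_{T-1}>\epsilon^2$, and summing backwards from $t=T-1$ gives
\begin{equation*}
\sum_{t=0}^{T-1}m_t\leq T+\frac{c\sigma^2}{\epsilon^2}\sum_{j\geq0}e^{-\frac{j}{4\kappa^2}}
\leq T+\frac{c\sigma^2}{\epsilon^2}(1+4\kappa^2)\leq T+\frac{5c\kappa^2\sigma^2}{\epsilon^2},
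\end{equation*}
where the middle step uses $e^{-s}\leq1/(1+s)$ with $s=1/(4\kappa^2)$.
\end{proof}

\begin{remark}
The recursion in~\citet{Cai} has the noise term $4\kappa^2\sigma^2/m_t$ where Eq.~\eqref{eq:recursion} has $2\sigma^2/m_t$. They apply Young's inequality to $\langle F(x)-g,\Gamma_y^xF(y)\rangle$, whereas we apply it to $\langle F(x)-g,\Delta\rangle$. For an unbiased $g$, the two terms have the same expectation. However, $\Gamma_y^xF(y)$ is as large as the residual itself, while $\|\Delta\|\leq\|g\|/\kappa$. This is why an absolute constant suffices as the weight, and it accounts for the saved factor of $\kappa^2$.
\end{remark}

\subsection{Riemannian Gradient Descent with Unknown Parameters}
Algorithm~\ref{alg:FARGD} keeps estimates $\hat\mu$ and $\hat\ell$, and accepts a step only if that step satisfies Eq.~\eqref{eq:game} with these estimates. The proof of Lemma~\ref{Lemma:descent} uses Eq.~\eqref{eq:game} only for the step being taken. Consequently, Eq.~\eqref{eq:descent} holds for every accepted step, with $\hat\ell/\hat\mu$ in place of $\kappa$.

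\begin{algorithm}[!t]
\caption{Fully Adaptive RGD~\citep{Cai}}\label{alg:FARGD}
\begin{algorithmic}
\STATE \textbf{Input:} a profile $x^0$, estimates $(\hat\mu,\hat\ell)=(\hat\mu_0,\hat\ell_0)$ and a horizon $T$. Set $t\gets0$.
\WHILE{$t<T$}
\STATE $v\gets-(\hat\mu/\hat\ell^2)F(x^t)$, \ $y\gets\Exp_{x^t}(v)$, \ $\Delta\gets\Gamma_y^{x^t}F(y)-F(x^t)$.
\IF{$\langle\Delta,v\rangle<\hat\mu\|v\|^2$}
\STATE $\hat\mu\gets\hat\mu/2$.
\ELSIF{$\|\Delta\|>\hat\ell\|v\|$}
\STATE $\hat\ell\gets2\hat\ell$.
\ELSE
\STATE $x^{t+1}\gets y$ and $t\gets t+1$.
\ENDIF
\ENDWHILE
\STATE \textbf{Return:} $x^T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Thm:FARGD}
Under Assumption~\ref{Assumption:main} with exact gradients, let $\epsilon>0$ and $\mu\leq\hat\mu_0\leq\hat\ell_0\leq\ell$, and set
\begin{equation*}
T=\left\lceil64\kappa^2\log_+\left(\frac{\ell\,d_\MCal(x^0,x^\star)}{\epsilon}\right)\right\rceil,\qquad
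R=\left\lceil\log_2\frac{\hat\mu_0}{\mu}\right\rceil+\left\lceil\log_2\frac{\ell}{\hat\ell_0}\right\rceil.
\end{equation*}
Then Algorithm~\ref{alg:FARGD} reaches $\|F(x^T)\|\leq\epsilon$ with at most $1+T+R$ gradient evaluations.
\end{theorem}
\begin{proof}
By Eq.~\eqref{eq:game}, $\hat\mu$ is halved only while $\hat\mu>\mu$, and $\hat\ell$ is doubled only while $\hat\ell<\ell$. Hence the entire run has at most $R$ rejected trials, and $\hat\ell/\hat\mu\leq4\kappa$ throughout. By Eq.~\eqref{eq:descent} with $g=F(x^t)$, each accepted step multiplies $\|F\|^2$ by at most $1-\frac{1}{32\kappa^2}$. Together with Eq.~\eqref{eq:distance}, this gives
\begin{equation*}
\|F(x^T)\|^2\leq e^{-\frac{T}{32\kappa^2}}\ell^2d_\MCal(x^0,x^\star)^2\leq\epsilon^2.
\end{equation*}
The algorithm evaluates $F$ once at $x^0$ and once at each trial point $y$.
\end{proof}

\begin{remark}
The proof of~\citet[Theorem~4.9]{Cai} charges the rejections to every iteration, which gives a bound of order $TR$. Since the estimates are never reset, it is enough to charge them once.
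\end{remark}

\section{Concluding Remarks}\label{sec:conclu}
The existence of the equilibrium and the deterministic, stochastic and adaptive rates of RGD all follow from Eq.~\eqref{eq:descent}. Curvature cannot enter that inequality, because its proof looks at a single geodesic. By Eq.~\eqref{eq:distance}, each guarantee also bounds the distance from the last iterate to the equilibrium. Our argument uses no cancellation in the correlation between the noise and the increment $\Delta$. We do not know whether such cancellation can lower the factor $\kappa^4$ for RGD without a curvature assumption.

\appendix
\section{Deferred Proof}\label{sec:app}
\paragraph{Proof of Lemma~\ref{Lemma:basic}} At a Nash equilibrium, each player minimizes a differentiable function on a manifold without boundary, so every component of $F$ vanishes. Conversely, suppose that $F(x^\star)=0$, and fix a player $i$ and an action $z_i\in\MCal_i$. Let $\gamma:[0,1]\to\MCal$ be a geodesic from $x^\star$ to $(z_i,x_{-i}^\star)$ along which only player $i$ moves. For $0<s\leq1$, Eq.~\eqref{eq:game} with $x=x^\star$ and $v=s\dot\gamma(0)$ gives
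\begin{equation*}
\tfrac{d}{ds}L_i(\gamma(s))=\langle F(\gamma(s)),\dot\gamma(s)\rangle
=\langle\Gamma_{\gamma(s)}^{x^\star}F(\gamma(s))-F(x^\star),\dot\gamma(0)\rangle\geq0.
\end{equation*}
Hence $L_i(z_i,x_{-i}^\star)\geq L_i(x^\star)$, and $x^\star$ is a Nash equilibrium.

For Eq.~\eqref{eq:growth}, write $y=\Exp_x(v)$ with $\|v\|=d_\MCal(x,y)$. Eq.~\eqref{eq:game} and the Cauchy--Schwarz inequality give $\mu\|v\|\leq\|\Delta\|\leq\ell\|v\|$. Since $\|F(y)\|=\|F(x)+\Delta\|$, both bounds follow from the triangle inequality.\hfill$\square$

\end{document}
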